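# Reaching the Pareto Frontier in Large Random Games Using Conditional Joint Action Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional joint action learner (CJAL) explores at random for $N$ rounds and then always plays the action with the best average payoff so far. Banerjee and Sen studied this rule in the Prisoner's Dilemma and asked when it reaches Pareto optimality in $n$-person general-sum games. We answer this question for two classes of games with a fixed number of agents, a large number $m$ of actions, and payoffs in a convex body $K$.

First, take any such game and independently redraw each payoff vector, with a fixed positive probability, uniformly from $K$. If $N\to\infty$ and $N\le m\log m$, the long-run average payoffs approach the weak Pareto frontier of $K$ with high probability.

Second, let the payoff vectors be i.i.d. with a density bounded away from zero on $K$. Suppose that $N/m\to\infty$ and $N/(m\log m)\to c<\infty$. We find an explicit threshold $c^*$. For $c>c^*$ the outcome stays away from the frontier. For $c\le c^*$, under a non-degeneracy condition, it converges to an explicit Pareto optimal bargaining solution.

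**Keywords:** Multiagent Learning, Pareto Optimality, Random Games, Bargaining.

## 1. Introduction

Agents who cannot see each other's payoffs have no obvious way to find an outcome that is good for all of them. Banerjee and Sen (2005) proposed that each agent evaluate an action by the behavior of the others *conditional on that action*. They argued that two such learners, after a limited period of exploration, cooperate in a class of Prisoner's Dilemmas. They left open the conditions for Pareto optimality in $n$-person general-sum games. Their later paper (Banerjee & Sen 2007) added experiments on other two-action games.

Similar learners have since been studied as a source of algorithmic collusion (Hansen, Misra, & Pai 2021; Banchio & Mantegazza 2022; Douglas, Provost, & Sundararajan 2026). That analysis centers on the Prisoner's Dilemma and particular market games. General efficiency theorems are known for rules built for the purpose. Average testing approaches the efficient boundary in generic two-person games (Arieli & Babichenko 2011). The rule of Marden, Young, and Pao (2014) has only welfare-maximizing stochastically stable outcomes in interdependent games. Closest in spirit is the satisficing rule of Stimpson and Goodrich (2003), which starts from high aspirations and relaxes them gradually.

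We study unmodified CJAL in large games with random payoffs. Such games are a standard model of typical strategic interaction (Rinott & Scarsini 2000). They have been used to study chaotic learning (Galla & Farmer 2013), convergence to pure Nash equilibria (Johnston et al. 2026), and the welfare of those equilibria (Quattropani & Scarsini 2020). We prove two results, for a fixed number of agents with $m$ actions each.

1. Suppose that an arbitrarily small fixed fraction of the payoff vectors is redrawn uniformly from a convex feasible set. Then CJAL approaches the weak Pareto frontier of that set, whatever the original payoffs were. The exploration length must tend to infinity and be at most $m\log m$.
2. Suppose that all payoff vectors are i.i.d., with a density bounded away from zero on the feasible set. Under a non-degeneracy condition, there is a sharp threshold for efficiency on the scale $m\log m$. Below it, if the exploration is much longer than $m$, the agents select the Pareto optimal point at which their large deviation rates are equal.

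Both results concern average payoffs as $m\to\infty$. To our knowledge they are the first efficiency and selection theorems for greedy sample-average learners in random general-sum games.

CJAL has no aspiration level, but we show that exploration creates one and greedy play lowers it slowly. The quantity that plays this role is analogous to the prevailing charge in Weber's (1992) proof of the Gittins index theorem. Bayati et al. (2020) showed that having many actions helps a single greedy learner.

Section 2 defines the games and the learner. Section 3 states and proves the theorems. Section 4 gives examples, and Section 5 lists what remains open.

## 2. CJAL Learning Mechanism

### Large Games

There are $n\ge2$ agents, each with actions $1,\dots,m$, where $m\ge 2$. A joint action $s$ yields a payoff vector $u(s)\in K$. Here $K\subset[0,1]^n$ is a fixed compact convex set with nonempty interior. Inequalities between vectors hold in every coordinate, and a scalar added to a vector is added to every coordinate. Logarithms are natural. "W.h.p." means with probability tending to one as $m\to\infty$.

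**Definition 1:** *Let $0<\theta\le1$. A game is $\theta$-semi-random if the vectors $u(s)$ are independent and the law of each is at least $\theta$ times the uniform distribution on $K$. It is a random game if, in addition, they have a common law $\nu$, which has a density and does not depend on $m$.*

For example, start from any game with payoffs in $K$, and independently redraw each vector uniformly from $K$ with probability $\theta$. The game is drawn once and then played repeatedly.

We measure inefficiency by the *gap*
$$g(v)=\max_{y\in K}\min_i\,(y_i-v_i),$$
the largest gain that all agents could obtain simultaneously. A point of $K$ is weakly Pareto optimal exactly when its gap is zero. The function $g$ is concave and nonincreasing, and $g(v-\delta)=g(v)+\delta$. In particular it is continuous.

In a semi-random game, for $v\in[0,1]^n$,
$$g(v)>\eta>0\quad\Longrightarrow\quad \Pr(u(s)>v)\ge\theta\eta^n. \tag{1}$$
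Indeed, if $y\in K$ and $y>v+\eta$, then every point of $(1-\eta)y+\eta K\subset K$ exceeds $v$.

The *ideal point* $M$ has coordinates $M_i=\max_{y\in K}y_i$. For a random game, let $U$ have law $\nu$, put $d=\mathbb EU$, and define
$$I_i(x)=\sup_{\beta\ge0}\big(\beta x-\log\mathbb Ee^{\beta U_i}\big).$$
We use the following standard facts (Dembo & Zeitouni 1998, Section 2.2). Since $U_i$ is bounded and has no atoms, $I_i$ is a continuous increasing bijection from $[d_i,M_i)$ to $[0,\infty)$, and the supremum is attained on that interval. By Cramér's theorem, the mean of $h$ independent copies of $U_i$ exceeds $x\in(d_i,M_i)$ with probability $e^{-hI_i(x)+o(h)}$.

Define a curve from $z(0)=d$ to $z(1)=M$ by
$$I_i(z_i(r))=-\log(1-r),\qquad 0\le r<1.$$
The function $g(z(r))$ is continuous and strictly decreasing, with $g(d)>0\ge g(M)$. It therefore has a unique zero $r^*\in(0,1]$.

**Definition 2:** *The equal-rate solution is $z^*=z(r^*)$, and the critical constant is $c^*=1/r^*$. The law $\nu$ is regular if, for each agent $j$, some $y\in K$ has $y_i>z_i^*$ for all $i\ne j$.*

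Regularity says that the others could all do better by disregarding any one agent. For $n=2$ it is equivalent to $M\notin K$. It has two consequences:

- **(R1)** Lowering any one coordinate of $z^*$ makes the gap positive.
- **(R2)** $\{v\in K:v\ge z^*\}=\{z^*\}$. Thus $z^*$ is feasible and Pareto optimal.

To see this, take $v\in K$ with $v\ge z^*$, which exists because $g(z^*)=0$. With $y$ as in the definition, $(1-\epsilon)v+\epsilon y$ exceeds $z^*$ in all coordinates other than $j$. Its $j$th coordinate is at least $v_j-\epsilon$. This gives (R1). It also shows that $v_j>z_j^*$ would contradict $g(z^*)=0$, which gives (R2).

### CJAL Learning

A CJAL agent $i$ assigns to its action $a$ the value
$$\sum_{s_{-i}}u_i(a,s_{-i})\,\frac{\#\{\text{past rounds with joint action }(a,s_{-i})\}}{\#\{\text{past rounds in which }i\text{ played }a\}}.$$
This is equation (2) of Banerjee and Sen (2005), written for $n$ agents. It equals the average payoff received when playing $a$, so the agent needs only its own actions and payoffs. We call this value the *estimate* of $a$, and the denominator its *weight*.

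## 3. Dynamics of CJAL Learning

### Exploration Technique

We use Banerjee and Sen's purely greedy scheme. For $N$ rounds, all agents choose independently and uniformly. Afterwards each agent plays an action of highest estimate, breaking ties by lowest index. An action that was never explored has no estimate and is not used.

Time $t$ counts greedy rounds. After $t$ of them, action $a$ of agent $i$ has estimate $Q_i^t(a)$ and weight $w_i^t(a)$. Thus $Q_i^0$ and $w_i^0$ are the results of exploration. We write $\bar u(T)$ for the average payoff vector in the first $T$ greedy rounds. By convexity, $\bar u(T)\in K$.

### Analysis of CJAL Learning Dynamics

We first describe the dynamics informally. After a short exploration, some actions look excellent by luck. Each agent's best estimate acts as a demand, and the demands are typically incompatible. Disappointed agents then work down their lists of actions. Since the lists are long, many new joint actions are tried during each small concession. One that satisfies everybody is found soon after the demands become compatible.

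Let $k=N/m$. In a random game, each agent has about $me^{-kr}$ actions with initial estimate above $z_i(r)$. If the agents use up their lists at comparable speeds, they meet the frontier at $z^*$. If $k>c^*\log m$, the lists begin below $z^*$, and the agents settle too early. The main difficulty is to show that no agent can hold out while another concedes, since greedy play is deterministic and revisits earlier joint actions.

**Theorem 1:** *There is a constant $b>0$, depending only on $K$, with the following property. Consider any $\theta$-semi-random game, any $N\ge1$ and any $\delta\in(0,1)$, and put $\mu=N(1-1/m)^{N-1}$. Then*
$$g(\bar u(T))\le\delta+N/T\quad\text{for all }T\ge1,$$
*except with probability at most*
$$\frac{4n}{\delta}\Big(\frac{12}{\mu}+2e^{-b\theta^2\delta^{2n}\mu}\Big).$$
*For fixed $\theta$ and $\delta$, this bound tends to zero whenever $N\to\infty$ and $N\le m\log m$.*

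**Theorem 2:** *Consider a random game with law $\nu$. Let $m\to\infty$ with $k=N/m\to\infty$ and $k/\log m\to c\in[0,\infty)$.*

*(i) If $c\le c^*$ and $\nu$ is regular, then*
$$\sup_{T\ge m}\|\bar u(T)-z^*\|\to0\quad\text{in probability.}$$

*(ii) If $c>c^*$, then for every $\epsilon>0$ there is $\delta>0$ such that, for all large $m$,*
$$\Pr\big(g(\bar u(T))>\delta\text{ for all }T\ge1\big)\ge1-\epsilon.$$

#### Levels

Both proofs use the *level*
$$\lambda_i(t)=\min_{0\le t'\le t}\ \max_a Q_i^{t'}(a).$$
The vector $\lambda(t)$ decreases to a limit $\lambda(\infty)$. An action is *opened* in the first greedy round in which it is played. A greedy round is *fresh* if its joint action has not been played before, in either phase. For $x\in[0,1]$ put
$$W_i(x)=\sum_{a:\,Q_i^0(a)\ge x}w_i^0(a),\qquad D_i(x)=\sum_{a:\,Q_i^0(a)\ge x}\big[x+w_i^0(a)(Q_i^0(a)-x)\big].$$
Each term of $D_i(x)$ lies between $0$ and $w_i^0(a)$. Hence $D_i(x)\le W_i(x)\le N$.

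**Lemma 1:** *The following hold in every game with payoffs in $K$.*

*(a) If $a$ is opened in round $t+1$, then $Q_i^0(a)=\lambda_i(t)$. Hence any action played in round $t+1$ has initial estimate at least $\lambda_i(t)$. Every action with $Q_i^0(a)>\lambda_i(t)$ has been opened by round $t$.*

*(b) If the action played in round $t+1$ ends that round with estimate above $\lambda_i(t)$, then it is played again and the level is unchanged. In particular, if the payoff vector in round $t+1$ exceeds $\lambda(t)$, then play locks: that joint action is repeated forever.*

*(c) Every action opened by round $t$ satisfies $w_i^t(a)Q_i^t(a)\ge(w_i^t(a)-1)\lambda_i(t)$. Moreover,*
$$\bar u_i(t)\ge\lambda_i(t)-D_i(\lambda_i(t))/t. \tag{2}$$

**Proof:** (a) An action not opened by round $t$ has kept its initial estimate, so $\lambda_i(t)\ge Q_i^0(a)$. If it is played next, its estimate is the current maximum, and equality holds.

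(b) We claim that at most one estimate of agent $i$ exceeds its level. This is true at $t=0$. If it is true at time $t$, then all actions other than the one played in round $t+1$ have estimates at most $\lambda_i(t)$, and these estimates do not change. So the claim persists if the level stays the same. If the level falls, it equals the new maximum, and no estimate exceeds it. This proves the claim, and (b) follows.

(c) Just before its latest play, the action had estimate at least $\lambda_i(t)$. Payoffs are nonnegative, so the first inequality follows. After subtracting exploration payoffs, the total earned by $a$ in greedy rounds is at least
$$\big(w_i^t(a)-w_i^0(a)\big)\lambda_i(t)-\big[\lambda_i(t)+w_i^0(a)(Q_i^0(a)-\lambda_i(t))\big].$$
Sum over the opened actions, all of which have $Q_i^0(a)\ge\lambda_i(t)$. ∎

#### Proof of Theorem 1

By (2), $g(\bar u(T))\le g(\lambda(\infty))+N/T$. It suffices to bound the probability that $g(\lambda(\infty))>\delta$.

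*Step 1: reduction to one interval.* Suppose $g(\lambda(\infty))>\delta$. Set $\lambda(-1)=M$, and let $\tau\ge0$ be the first time with $g(\lambda(\tau))>\delta/2$. Some agent $j$ has $\lambda_j(\infty)<\lambda_j(\tau-1)-\delta/2$. Between these two numbers lies an interval $J=(h\delta/4,(h+1)\delta/4)$, with $h$ an integer. This interval is contained in the $j$th projection of $K$. By Lemma 1(a), the following event occurs:

> $\mathcal E(j,J)$: every action of $j$ with initial estimate in $J$ is opened, in a round $t+1$ with $g(\lambda(t))>\delta/2$.

There are at most $4n/\delta$ such pairs $(j,J)$. We fix one and bound $\Pr(\mathcal E(j,J))$.

*Step 2: special actions.* Let $C_0\subset K$ be an axis-parallel cube of side $\omega>0$. Choose $y\in K$ with $y_j$ at the midpoint of $J$. The cube $C=(1-\delta/8)y+(\delta/8)C_0$ lies in $K$, and its $j$th projection lies in the closure of $J$.

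The law of each payoff vector is at least $\phi=\theta(\omega\delta/8)^n$ times the uniform law on $C$. We may therefore generate the game by *marking* joint actions independently with probability $\phi$. Marked ones receive uniform payoffs in $C$, and the others receive payoffs from the residual laws.

Let $X$ count the actions that $j$ explores exactly once. Then $\mathbb EX=\mu\le m$. For $N\ge2$,
$$\mathbb EX(X-1)=N(N-1)(1-1/m)(1-2/m)^{N-2}\le\mu^2\frac m{m-1},$$
and the bound is trivial for $N=1$. Thus $\operatorname{Var}X\le3\mu$, and $\Pr(X<\mu/2)\le12/\mu$.

Condition on exploration choices of $j$ with $X\ge\mu/2$, and list $\lceil\mu/2\rceil$ of these actions. Each listed action $a$ was played against one profile $\pi(a)$ of the other agents. Call $a$ *special* if $(a,\pi(a))$ is marked and $\pi(a)$ differs from all earlier profiles in the list.

The profiles are independent and uniform on at least $m$ values, and each has fewer than $m/2$ predecessors. So each listed action is special with conditional probability at least $\phi/2$. The number $L$ of special actions therefore dominates a binomial variable with parameters $\lceil\mu/2\rceil$ and $\phi/2$.

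*Step 3: opening a special action is likely to lock.* Condition on the following data:

- all exploration choices, and the marks of the explored joint actions;
- all exploration payoffs, except those of agent $j$ from its special actions;
- the values $x_1>\dots>x_L$ of these excepted payoffs, but not which action received which.

The excepted payoffs are i.i.d. and independent of the other data, because $C$ is a cube. So their assignment to the special actions is uniformly random. The unexplored payoff vectors are independent of this assignment and retain their original laws. Almost surely $x_h$ never ties with the estimate of another action, since that estimate is one of countably many averages of other payoffs.

We can now run the greedy phase while revealing the owner of $x_h$ only when it is opened. At that moment the level vector and the others' current profile $s_{-j}$ are already determined. The owner is uniform among the $L-h+1$ remaining special actions. At most one of them has $\pi(a)=s_{-j}$, and every other one makes the round fresh.

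Hence, for $h<L$, the $h$th opening is fresh with conditional probability at least $1/2$. If $g(\lambda(t))>\delta/2$ at that time, then by (1) and Lemma 1(b) it locks with conditional probability at least
$$p=\tfrac12\theta(\delta/2)^n.$$

On $\mathcal E(j,J)$, all $L$ openings occur at such times, and none of the first $L-1$ locks. Using the binomial bound on $L$,
$$\Pr(\mathcal E(j,J))\le\frac{12}\mu+\frac{(1-p\phi/2)^{\mu/2}}{1-p}\le\frac{12}\mu+2e^{-p\phi\mu/4}.$$
This gives the stated bound with $b=(\omega/16)^n/8$.

Finally, $\mu\ge N/e$ for $N\le m$. For $N\ge m$, the quantity $\mu$ decreases in $N$, and at $N=\lfloor m\log m\rfloor$ it is $(1+o(1))\log m$. So $\mu\to\infty$ throughout the stated range. ∎

#### The initial estimates in a random game

From now on we work in the setting of Theorem 2. Fix $\rho\in(0,1)$. Call an action of agent $i$ *high* if its initial estimate is at least $z_i(\rho)$. Call it *isolated* if no other agent played a high action in any exploration round in which it was played. Let $H_i(x)$ count the isolated actions of $i$ with initial estimate greater than $x$.

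**Lemma 2:** *Fix $\rho'\in[\rho,1)$ and $\epsilon>0$. W.h.p. the following hold for all $i$ and all $r\in[\rho,\rho']$.*

*(a) $W_i(z_i(r))\le me^{-k(r-\epsilon)}$.*

*(b) If $c\rho'<1$, then $H_i(z_i(r))\ge me^{-k(r+\epsilon)}$ and $D_i(z_i(r))\le\epsilon k\,H_i(z_i(r))$.*

*(c) If $2c\rho>1$, then every high action is isolated.*

**Proof:** *An independent version.* Whenever an exploration round repeats an earlier joint action, replace its payoff vector by a new draw from $\nu$. In this modified exploration the rounds are i.i.d.

Fix an action $a$ of agent $i$, and in each round put $\xi=\mathbf 1\{s_i=a\}(U_i-z_i(r))$, where $U$ is that round's payoff vector. If $\beta$ attains the supremum in $I_i(z_i(r))$, then $\mathbb Ee^{\beta\xi}=1-r/m$. Define $\xi'$ and $\beta'$ in the same way for an action of another agent, with $\rho$ in place of $r$. Then
$$\mathbb Ee^{\beta\xi+\beta'\xi'}=1-(r+\rho)/m+O(m^{-2}).$$
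Markov's inequality gives the following bounds, where the sums run over all exploration rounds:
$$\Pr\Big(\sum\xi\ge-1\Big)=O(e^{-kr}),\qquad\Pr\Big(\sum\xi\ge0,\ \sum\xi'\ge0\Big)=O(e^{-k(r+\rho)}). \tag{3}$$
Since $|\xi|,|\xi'|\le1$, these bounds also hold conditionally on the contents of any two specified rounds.

We next compare the two versions. Some action has two replaced payoffs with probability $O(N^3/m^4+N^4/m^5)=o(1)$. An action with one replaced payoff can be high in either version only if $\sum\xi\ge-1$ for $r=\rho$. The expected number of pairs of rounds with the same joint action is $O(k^2)$. By (3), such an action exists with probability $O(k^2e^{-k\rho})=o(1)$. Thus w.h.p. both versions have the same high actions, with the same estimates, and we may work with the independent version.

*Upper bounds.* Summing (3) over rounds gives $\mathbb EW_i(z_i(r))=O(Ne^{-kr})$. It also shows that the expected number of non-isolated actions with estimate at least $z_i(r)$ is $O(Ne^{-k(r+\rho)})$. Call an action *heavy* if its weight exceeds $6k$. The expected total weight of an agent's heavy actions is
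$$N\Pr\big(\mathrm{Bin}(N-1,1/m)>6k-1\big)\le Ne^{(e-1)k-6k+1}.$$
For any fixed $\gamma>0$, these three quantities are therefore w.h.p. at most
$$me^{-k(r-\gamma)},\qquad me^{-k(r+\rho-\gamma)},\qquad me^{-k}, \tag{4}$$
respectively. The first two quantities are monotone in $r$. Using a finite grid, we get (4) simultaneously for all $r$ in any compact subinterval of $[\rho,1)$. This proves (a). Taking $r=\rho$ and $\gamma$ small proves (c).

*Lower bound.* Suppose $cr<1$, and let $h=\lceil(1-r)k\rceil$. Let $X$ count the actions of $i$ with weight $h$ and estimate above $z_i(r)$. By Stirling's formula,
$$P_h:=e^{-k}k^h/h!=(1-r)^{-h}e^{-kr+o(k)}.$$
Since $k=O(\log m)$, a given action has weight $h$ with probability $(1+o(1))P_h$. Two given actions both do with probability $(1+o(1))P_h^2$. Given these weights, their estimates are independent. By Cramér's theorem, each exceeds $z_i(r)$ with probability $(1-r)^he^{o(k)}$. Thus
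$$\mathbb EX=me^{-kr+o(k)}\to\infty,\qquad \mathbb EX(X-1)=(1+o(1))(\mathbb EX)^2.$$
By Chebyshev's inequality and a finite grid, w.h.p. at least $me^{-k(r+\gamma)}$ actions have estimate above $z_i(r)$, for every $r\in[\rho,\rho']$.

*Proof of (b).* Choose $0<\alpha<\min(\rho,1-\rho')$ so that $z_i(r+\alpha)-z_i(r)\le\epsilon/12$ on $[\rho,\rho']$ for all $i$. Take $\gamma<\min(\alpha/2,\epsilon)$. By (4), each of the following is at most $me^{-k(r+\alpha-\gamma)}$:

- the number of non-isolated actions with estimate at least $z_i(r)$;
- the total weight of the actions with estimate at least $z_i(r+\alpha)$;
- the total weight of the heavy actions.

This is $o(me^{-k(r+\gamma)})$, uniformly in $r$. So all but a vanishing fraction of the actions above $z_i(r)$ are isolated, which gives the bound on $H_i$.

Initial estimates are almost surely distinct, so the sum $D_i(z_i(r))$ has $(1+o(1))H_i(z_i(r))$ terms. Actions of the last two kinds contribute $o(H_i(z_i(r)))$ in total. Each remaining action contributes at most $1+\epsilon k/2$. Since $k\to\infty$, the bound on $D_i$ follows. ∎

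Isolated actions guarantee fresh rounds. If $\lambda(t-1)\ge z(\rho)$, then by Lemma 1(a) only high actions are played in the first $t$ greedy rounds. Any of these rounds in which an isolated action is opened is therefore fresh. Writing $F(t)$ for the number of fresh rounds up to time $t$, we obtain
$$\lambda(t-1)\ge z(\rho)\quad\Longrightarrow\quad F(t)\ge H_i(\lambda_i(t))\ \text{ for all }i. \tag{5}$$
Conditionally on the past, the payoff vector in a fresh round has law $\nu$.

#### No agent concedes alone

The next lemma shows that no level falls appreciably below $z^*$ while the levels are still far from being jointly feasible.

**Lemma 3:** *Suppose $c\le c^*$. Fix $\rho\in(0,r^*)$ and $\delta>0$. Let $\sigma$ be the first time at which $\lambda_j(\sigma)<z_j(\rho)$ for some $j$. Then w.h.p. $\sigma\ge1$, and either $\sigma=\infty$ or $g(\lambda(\sigma-1))\ge-\delta$.*

**Proof:** Choose $\rho<r_1<r_0<r^*$, and put
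$$\kappa=(r_1-\rho)/2,\qquad \ell=\lfloor\kappa k\rfloor,\qquad B=\lceil me^{-kr_1}\rceil.$$
Since $cr_0<1$, we have $B\to\infty$, and Lemma 2(a,b) applies on $[\rho,r_0]$. We use it with a constant $\epsilon<\min(\kappa,r_0-r_1)$ that will be chosen at the end. W.h.p., for all $i$,
$$W_i(z_i(r_0))\le B,\qquad H_i(z_i(\rho))>2^\ell B.$$
In particular $\sigma\ge1$.

Suppose that $\sigma<\infty$ and $g(\lambda(\sigma-1))<-\delta$. Then $g(\lambda(t))<-\delta$ for all $t<\sigma$. By (5), $F(\sigma)>2^\ell B$. For $0\le q\le\ell$, let $\tau_q<\sigma$ be the last time with $F(\tau_q)=2^qB$. We show that the levels would have to fall by more than their total range over the blocks $(\tau_q,\tau_{q+1}]$.

*Step 1: the blocks are short.* Let $t=\tau_q$. Since $\bar u(t)\in K$, some agent has $\bar u_i(t)<\lambda_i(t)-\delta$. By (2), $\delta t\le D_i(\lambda_i(t))$. If $\lambda_i(t)>z_i(r_0)$, the right side is at most $B\le F(t)$. Otherwise it is at most $\epsilon kF(t)$, by Lemma 2(b) and (5). For large $k$, therefore,
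$$\tau_q\le\epsilon k\,2^qB/\delta. \tag{6}$$

*Step 2: overshoots lower the levels.* Let $A_i$ be the set of actions with $Q_i^0(a)\ge z_i(r_0)$. If agent $i$ plays $a\in A_i$ in round $t+1$, define its *overshoot* as
$$\chi_i(t+1)=w_i^{t+1}(a)\big(\lambda_i(t)-Q_i^{t+1}(a)\big)^+.$$
Otherwise set $\chi_i(t+1)=0$. Consider the potential
$$Y_i(t)=\sum_{a\in A_i}w_i^t(a)\big(\lambda_i(t)-Q_i^t(a)\big)^+.$$
An opened action contributes at most $1$, by Lemma 1(c). An unopened action contributes at most its initial weight. Hence $0\le Y_i(t)\le B$.

The action played in round $t+1$ contributes nothing to $Y_i(t)$, and the total weight of $A_i$ after that round is at most $B+t+1$. Updating first the estimate and then the level gives
$$Y_i(t+1)\ge Y_i(t)+\chi_i(t+1)-(B+t+1)\big(\lambda_i(t)-\lambda_i(t+1)\big).$$
Put $\Delta_q=\sum_i(\lambda_i(\tau_q)-\lambda_i(\tau_{q+1}))$. Summing over a block and over agents yields
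$$\sum_i\ \sum_{\tau_q<t\le\tau_{q+1}}\chi_i(t)\le2nB+\tau_{q+1}\Delta_q. \tag{7}$$

*Step 3: fresh rounds produce overshoots.* Consider a fresh round $t+1$ with joint action $s$. Put
$$S_i=w_i^t(s_i)\big(Q_i^t(s_i)-\lambda_i(t)\big)\ge0,\qquad y_i=\lambda_i(t)-u_i(s).$$
The numbers $S_i$ are determined by the past. For a constant $\eta\in(0,1)$, call the round *good* if $u(s)>z(r_0)$ and
$$hy_i\notin[S_i,S_i+\eta)\quad\text{for all agents }i\text{ and all integers }h\ge1.$$

The last condition excludes a set of values $y_i\in[-1,1]$ of length at most $3\sqrt\eta$, whatever $S_i$ is. Indeed, negative values are not excluded. Values in $[\sqrt\eta,1]$ can be excluded only by integers $h$ with
$$\max(1,S_i)\le h\le2\max(1,S_i)/\sqrt\eta,$$
and each such $h$ excludes an interval of length $\eta/h$.

Let $p=\Pr(U>z(r_0))$, which is positive by (1). Since the marginals of $\nu$ have densities, we can choose $\eta$, depending only on $\nu$ and $r_0$, so that every fresh round is good with conditional probability at least $p/2$. Number the fresh rounds in order, and count those that never occur as good. By Azuma's inequality, except with probability
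$$\sum_{q\ge0}\exp(-p^22^qB/32)=o(1),$$
at least $p2^qB/4$ of those numbered $2^qB+1,\dots,2^{q+1}B$ are good, for every $q$.

Take a good round $t+1\le\tau_\ell$. Since $g(\lambda(t))<0$, some $y_i$ is positive. Let $h$ be the least positive integer such that $hy_i\ge S_i$ for some $i$. After $h'$ consecutive plays of $s$, where $1\le h'<h$, every agent's estimate exceeds its level, because $S_i-h'y_i>0$ for all $i$. By Lemma 1(b), $s$ is played $h$ times in a row, and the levels do not change before the last of these plays.

At the last play some agent $i$ has $hy_i-S_i\ge\eta$. For this agent $\lambda_i(t)>u_i(s)>z_i(r_0)$, so $s_i\in A_i$ by Lemma 1(a). Its overshoot is therefore at least $\eta$. This happens before the next fresh round, and hence within the same block. The left side of (7) is thus at least $\eta p2^qB/4$.

*Step 4: conclusion.* Combine this with (6) and (7), and divide by $2^qB$:
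$$\frac{\eta p}4\le\frac{2n}{2^q}+\frac{2\epsilon k}{\delta}\Delta_q.$$
Sum over $0\le q<\ell$ and use $\sum_q\Delta_q\le n$:
$$\frac{\eta p\lfloor\kappa k\rfloor}4\le4n+\frac{2n\epsilon k}\delta.$$
If $\epsilon<\eta p\kappa\delta/(8n)$, this is false for large $k$. ∎

#### Proof of Theorem 2

**Part (i).** Fix $0<\rho<r_1<r^*$. We show that $\lambda(\infty)\ge z(\rho)$ w.h.p.

By (R1), there is $\eta>0$ such that
$$v\le z^*+\eta\ \text{ and }\ v_j\le z_j(r_1)\text{ for some }j\quad\Longrightarrow\quad g(v)>\eta.$$
By (R2) and compactness, there are $r_2\in(r_1,r^*)$ and $\delta>0$ such that
$$v\ge z(r_2)\ \text{ and }\ g(v)\ge-\delta\quad\Longrightarrow\quad v\le z^*+\eta.$$
Apply Lemma 3 with $r_2$ in place of $\rho$. W.h.p., once any level has fallen below its coordinate of $z(r_2)$, we have $\lambda(t)\le z^*+\eta$. Consequently, w.h.p. $g(\lambda(t))>\eta$ at every time at which some $\lambda_j(t)\le z_j(r_1)$.

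Suppose that agent $j$ is the first, or among the first, to have its level fall below $z_j(\rho)$. By then it has opened all its isolated actions with initial estimates in $(z_j(\rho),z_j(r_1))$. Each was opened in a fresh round $t+1$ with $g(\lambda(t))>\eta$. The number of these actions is at least
$$H_j(z_j(\rho))-W_j(z_j(r_1)),$$
which tends to infinity in probability by Lemma 2.

On the other hand, by (1), each fresh round with $g(\lambda(t))>\eta$ locks with conditional probability at least $\theta\eta^n$. No fresh round follows a lock. So the expected number of such rounds is at most $1/(\theta\eta^n)$. It follows that $\lambda(\infty)\ge z(\rho)$ w.h.p.

Lemma 2(a) gives $W_i(z_i(\rho))=o(m)$ w.h.p. By (2), w.h.p. $\bar u(T)\ge z(\rho)-o(1)$ for all $T\ge m$. Since $\bar u(T)\in K$ and $\rho<r^*$ was arbitrary, (R2) and compactness prove (i).

**Part (ii).** Choose $\rho$ and $r_1$ with
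$$\frac1{2c}<\rho<\frac1c<r_1<r^*.$$
By Lemma 2(a), w.h.p. $W_i(z_i(r_1))<1$ for all $i$, so $\lambda(0)<z(r_1)$. Given such an exploration, every fresh round locks with conditional probability at least $p=\Pr(U>z(r_1))>0$. The expected number of fresh rounds is then at most $1/p$.

By Lemma 2(b) with $\rho'=\rho$, the numbers $H_i(z_i(\rho))$ tend to infinity in probability. By (5), therefore, w.h.p. $\lambda(t)\ge z(\rho)$ for all $t$. Only high actions are then played. By Lemma 2(c), no joint action from the exploration is played again. So every payoff vector of the greedy phase first appears in a fresh round.

The expected number of fresh rounds whose payoff has gap at most $\delta$ is at most $\Pr(g(U)\le\delta)/p$. This tends to zero with $\delta$, because $g>0$ in the interior of $K$ and the boundary has measure zero. Choose $\delta$ to make it less than $\epsilon/2$. For large $m$, with probability at least $1-\epsilon$, every payoff vector of the greedy phase then has gap above $\delta$. By concavity of $g$, so does every average of them. ∎

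## 4. Examples

**Dividing a resource.** Let $n=2$, and let $\nu$ be uniform on the triangle $\{v\ge0:v_1+v_2\le1\}$. Random play gives each agent about $1/3$. W.h.p. there is no pure Nash equilibrium, since every best response to a pure action pays more than $1/2$. By symmetry $z^*=(1/2,1/2)$, and
$$1-r^*=\min_{\beta>0}\frac{2e^{-\beta/2}(e^\beta-1-\beta)}{\beta^2}\approx0.795.$$
Thus $c^*\approx4.88$. With $N\sim4m\log m$, the agents divide the whole resource equally in the limit. With $N\sim5m\log m$, they waste a non-vanishing part of it forever.

**Bargaining.** Suppose that $\nu$ is regular and its marginals agree up to location and scale, as for the uniform law on an ellipse. Then $z(r)$ traces the segment from $d$ to $M$. So $z^*$ is the solution of Kalai and Smorodinsky (1975), with random play as the disagreement point.

The limit in Theorem 2(i) is always strictly individually rational. If the other agents mix uniformly, Hoeffding's inequality shows that w.h.p. every action of agent $i$ earns $d_i+o(1)$. Its minmax value is thus at most $d_i+o(1)$, while $z_i^*>d_i$.

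**A perturbed Prisoner's Dilemma.** Two agents choose contributions $x_i\in\{0,\frac1{m-1},\dots,1\}$, and agent $i$ receives $(1+2x_j-x_i)/3$. Contributing nothing is dominant. Let $K$ be the convex hull of the payoffs, and redraw each payoff vector with probability $\theta$. With $N=m$ we have $\mu\ge m/e$. Theorem 1 gives a vanishing long-run gap even if $\theta\to0$, provided that $\theta\sqrt m\to\infty$. For fixed $\theta$ and any $\alpha\in(0,1/4)$, the long-run gap is w.h.p. at most $m^{-\alpha}$. The agents may achieve this on redrawn entries, so the theorem does not say that they contribute fully.

**The hypotheses of Theorem 1.** Let $K=[0,1]^n$. For the uniform law, $c^*=1$. By Theorem 2(ii), the range $N\le m\log m$ cannot be enlarged by any constant factor. Some assumption on the game is also necessary. If $(m,\dots,m)$ pays $1$ to everybody and all other joint actions pay $0$, then w.h.p. it is never played when $N\le m\log m$.

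## 5. Conclusion and Future Work

In large semi-random games, a limited exploration followed by greedy play brings CJAL agents close to the weak Pareto frontier. In regular random games with $N/m\to\infty$, we located the exploration threshold on the scale $m\log m$ and identified the outcome below it. The optimistic errors left by a short exploration are what make the agents search for efficient outcomes. More accurate estimates can therefore lead to a Pareto dominated result.

Several questions remain open. We control average payoffs, and have not shown that play locks on a single joint action w.h.p. We have not identified the selected point when $N/m$ stays bounded, although Theorem 1 gives efficiency there as long as $N\to\infty$. For three or more agents, we do not know whether the threshold is still $c^*$ without regularity.
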